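\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}{\mathbf n}
\begin{document}

\title{Controllability of an artificial advection-diffusion problem in higher dimension: flat and wrinkled boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study, in any dimension $n\ge2$, an advection-diffusion equation with constant velocity and artificial (dynamic) boundary conditions without surface diffusion. We add arbitrarily small smooth random wrinkles to a compact analytic boundary. Almost surely, the system is then null controllable in any time, from any open subset of the domain or of its boundary, for all viscosities at once. Such domains are thus dense among smooth bounded domains. Under a sign condition, satisfied by Halpern's conditions in a wrinkled periodic strip, the cost in large time tends to zero exponentially with the viscosity. In the flat periodic strip, on the contrary, interior controllability is governed by a geometric condition, which a small ball does not satisfy in any time.
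\end{abstract}

\tableofcontents

\section*{Introduction}

\paragraph{Artificial boundaries in higher dimension}

To compute a quantity carried by a flow in the whole space, one cuts the domain and imposes on the cut conditions that let the quantity leave. For the equation $u_t+\partial_{x_n}u-\eps\Delta u=0$ in the strip $\{-L<x_n<0\}$, Halpern \cite{H} proposed
\begin{equation}\label{halpern}
u_t+\partial_\nu u=0\ \text{ on }\Gamma_0=\{x_n=0\},\qquad
\eps(u_t+\partial_\nu u)+u=0\ \text{ on }\Gamma_1=\{x_n=-L\}.
\end{equation}
For $n=1$, Cornilleau and Guerrero \cite{CG1} proved that this system is null controllable in any time, and that the cost in large time is exponentially small as $\eps\to0$. They left the case $n\ge2$ open. Since the cut is artificial, its shape can be chosen. We show that both properties hold in every dimension, with an arbitrarily small control region, in a periodic strip whose sides are slightly wrinkled. Both fail for small control regions if the sides are flat.

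Let $n\ge2$, $\T=\R/\Z$, and let $M$ be $\R^n$ or $\T^{n-1}\times\R$. A \emph{domain} is a bounded connected open set $\Omega\subset M$ with smooth boundary $\Gamma$ and outer normal $\nu$. We consider
\[
(S_v)\left\{\begin{array}{ll}
u_t+a\,\partial_{x_n}u-\eps\Delta u=v1_{\cO}&\text{in }(0,T)\times\Omega,\\
\eps(u_t+\partial_\nu u)+\beta u=v1_{\cO}&\text{on }(0,T)\times\Gamma,\\
u(0)=u_0.
\end{array}\right.
\]
Here $\eps>0$, $a\in\R$, and $\beta\ge0$ is constant on each component of $\Gamma$. The \emph{control region} $\cO$ is a nonempty open subset either of $\Omega$ or of $\Gamma$, so only one right-hand side is active. The state space is $X=L^2(\Omega)\times L^2(\Gamma)$, with $\|u\|_X^2=\|u\|^2_{L^2(\Omega)}+\eps\|u\|^2_{L^2(\Gamma)}$. The cost $C_{obs}(\eps,T)$ is the smallest $C$ such that every $u_0\in X$ can be driven to $u(T)=0$ with $\|v\|_{L^2((0,T)\times\cO)}\le C\|u_0\|_X$. The system is \emph{null controllable} in time $T$ if the cost is finite.

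In \cite{CG2}, the flat strip is treated in any dimension by Fourier transform, for a control acting on a whole side and for $T/L$ large. When a surface diffusion $-\delta\Delta_\Gamma u$, $\delta>0$, is added to the boundary condition, Carleman estimates give null controllability of the heat equation from any open set: see Maniar, Meyries and Schnaubelt \cite{MMS}, and \cite{CEKM} for boundary controls. The case $\delta=0$, which is $(S_v)$ with $a=\beta=0$, is Open Problem 4.1 in the survey \cite{CM}. For the vanishing viscosity limit with Dirichlet conditions, we refer to \cite{CoG,GL}, and to \cite{KL} for the sharp times in dimension one.

The difficulty comes from modes of high tangential frequency $\xi$ that live near $\Gamma$. They decay only like $e^{-t|\xi|}$, as for the half-heat equation, which is not null controllable on the circle from the complement of an arc \cite{K}. They resemble Steklov eigenfunctions. In the interior, the latter are smaller than any power of the frequency if $\Gamma$ is smooth \cite{HL}, and exponentially small if $\Gamma$ is analytic \cite{PST,GT}, while corners can destroy the rapid decay \cite{GW}. We use a lack of analyticity to make all linear combinations of these modes visible.

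\paragraph{Main results}

Let $\Omega_*=\{F<0\}$ be a domain with analytic boundary. We take $F\in C^\infty(M)$ equal to $1$ outside a compact set, and analytic without critical point near $\{F=0\}$. Fix $\psi\ge0$, supported in $[-1,1]^n$, such that
\[
\sum_{i\in\Z^n}\psi(\cdot-i)=1,\qquad |\partial^\alpha\psi|\le C^{1+|\alpha|}(\alpha!)^2\quad\text{for all }\alpha.
\]
Put $\psi_{m,i}(x)=\psi(2^mx-i)$, the indices being taken modulo $2^m$ in the periodic directions. Given independent uniform signs $\sigma_{m,i}=\pm1$, the \emph{wrinkled domain} is
\begin{equation}\label{dom}
\Omega=\{F+g<0\},\qquad g=\sum_{m\ge m_*}\kappa_m\sum_i\sigma_{m,i}\psi_{m,i},\qquad\kappa_m=2^{-m^{3/2}}.
\end{equation}
As $m_*\to\infty$, $g$ tends to $0$ in every $C^k$, uniformly in the signs. For $m_*$ large, $\Omega$ is therefore a domain, as close to $\Omega_*$ in the $C^\infty$ topology as we wish.

\begin{theorem}\label{main}
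Let $n\ge2$ and let $m_*$ be large enough. Almost surely, the domain \eqref{dom} has the following properties, for all $a$, $\beta$ and all control regions $\cO$.
\begin{itemize}
\item For every $\eps>0$ and every $T>0$, $(S_v)$ is null controllable in time $T$.
\item If $a=1$ and $\beta+\nu_n/2\ge1/3$ on $\Gamma$, there is $T_0>0$ such that
\[
C_{obs}(\eps,T)\le\exp\Big(-\frac{T-T_0}{4\eps}\Big)\qquad\text{for all }\eps\in(0,1],\ T\ge1.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Domains with analytic boundary are dense in the $C^\infty$ topology. Hence the problem of \cite{CM} has a positive answer on a dense set of domains, in every dimension, for interior and for boundary controls.
\end{remark}

\begin{remark}
If $\Omega_*=\T^{n-1}\times(-L,0)$ and $\beta$ is as in \eqref{halpern}, then $\beta+\nu_n/2$ is close to $1/2$ and the second point applies. The wrinkled strip does not depend on $\eps$.
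\end{remark}

The wrinkles cannot be removed. For a subset $E$ of the closed flat strip, put
\[
T_*(E)=\sup_{x\in\Gamma}\ \inf\{t\ge0:\ x-t\nu(x)\in E\},\qquad\inf\emptyset=+\infty.
\]

\begin{theorem}\label{flat}
Let $\Omega=\T^{n-1}\times(-L,0)$, $n\ge2$, $\eps>0$, $a=1$, and let $\beta$ be as in \eqref{halpern}.
\begin{itemize}
\item If $\cO\subset\Omega$ and $T>T_*(\cO)$, then $(S_v)$ is null controllable in time $T$.
\item If $\cO\subset\Omega$ or $\cO\subset\Gamma$, and $T<T_*(\overline\cO)$, it is not.
\end{itemize}
\end{theorem}

For an interior region with $T_*(\cO)=T_*(\overline\cO)$, this number is the minimal time, whatever the viscosity. If $\overline\cO$ misses one streamline, the flat strip is not null controllable in any time.

The proof of Theorem \ref{main} also applies to the Dirichlet-to-Neumann operator $\mathcal N$ of the Laplacian. On a disc, the equation below is the half-heat equation and the conclusion is false \cite{K}.

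\begin{proposition}\label{dtn}
Almost surely, on the domain of Theorem \ref{main}, the equation $u_t+\mathcal Nu=v1_\cO$ in $L^2(\Gamma)$ is null controllable in any time from any nonempty open $\cO\subset\Gamma$.
\end{proposition}

Section 1 puts the system in self-adjoint form. Section 2 contains the main step, a spectral inequality on wrinkled domains. The three results above are proved in Section 3, and the modes of the flat strip are computed in the appendix.

\medskip
\noindent\textbf{Notations:} $d=n-1$, and $\|\cdot\|_E$ is the norm of $L^2(E)$. We write $A\lesssim B$ for $A\le CB$, and $A\sim B$ if also $B\lesssim A$. A quantity is $O(\Lambda^{-\infty})$ if it is $O(\Lambda^{-k})$ for every $k$. We fix $\varrho\in C^\infty(\overline\Omega)$, positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\Gamma)$ near $\Gamma$.

\section{Well-posedness and basic properties}

\subsection{Self-adjoint formulation}

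Put
\[
b=\frac a{2\eps},\qquad q=\frac\beta\eps+b\nu_n,\qquad
\|\varphi\|^2=\eps^{-1}\|\varphi\|_\Omega^2+\|\varphi\|_\Gamma^2 .
\]
We equip $X$ with this norm and identify $\varphi\in H^1(\Omega)$ with $(\varphi,\varphi|_\Gamma)$. The quadratic form
\[
\int_\Omega(|\nabla\varphi|^2+b^2\varphi^2)+\int_\Gamma q\varphi^2
=\int_\Omega|\nabla\varphi+b\varphi e_n|^2+\frac1\eps\int_\Gamma\beta\varphi^2,\qquad\varphi\in H^1(\Omega),
\]
is densely defined, closed and nonnegative. It defines a self-adjoint operator $A\ge0$ with compact resolvent, which acts as $\eps(b^2-\Delta)$ in $\Omega$ and as $\partial_\nu+q$ on $\Gamma$. For $\tilde u=e^{-bx_n}u$, the system $(S_v)$ becomes
\begin{equation}\label{abs}
\tilde u_t+A\tilde u=1_\cO\tilde v,
\end{equation}
where $\tilde v=e^{-bx_n}v$ if $\cO\subset\Omega$ and $\tilde v=\eps^{-1}e^{-bx_n}v$ if $\cO\subset\Gamma$. Solutions are given by Duhamel's formula and belong to $C([0,T];X)$. By duality, null controllability in time $T$ is equivalent to
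\begin{equation}\label{obs}
\|e^{-TA}\varphi\|\le C\|e^{-tA}\varphi\|_{(0,T)\times\cO}\qquad\text{for all }\varphi\in X.
\end{equation}

We treat two regimes at the same time.
\begin{itemize}
\item[(I)] $\eps$ is fixed, and constants may depend on it.
\item[(II)] $a=1$, $\beta+\nu_n/2\ge1/3$, $\eps\in(0,1]$, and constants do not depend on $\eps$.
\end{itemize}
In regime (II) we have $q\ge1/(3\eps)$, hence $A\ge1/(4\eps)$. In both regimes,
\begin{equation}\label{H1}
\|\varphi\|_{H^1(\Omega)}^2\lesssim\langle A\varphi,\varphi\rangle+\|\varphi\|^2 .
\end{equation}

\subsection{Sums of eigenfunctions}

Let $E_\Lambda$ be the real span of the eigenfunctions of $A$ with eigenvalue at most $\Lambda$. We always assume $\Lambda\ge1$ and $\eps\Lambda\ge1$. The operator $H=A/\eps-b^2$ has norm $\lesssim\Lambda/\eps\le\Lambda^2$ on $E_\Lambda$. Every $\varphi\in E_\Lambda$ is smooth on $\overline\Omega$ and satisfies
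\begin{equation}\label{eig}
\Delta\varphi=-H\varphi\ \text{ in }\overline\Omega,\qquad\partial_\nu\varphi=A\varphi-q\varphi\ \text{ on }\Gamma.
\end{equation}

\begin{lemma}\label{reg}
For $k\ge1$ and $\varphi\in E_\Lambda$, we have $\|\varphi\|_{H^k(\Omega)}\le C_k\Lambda^{k-1/2}\|\varphi\|$ and $\|\nabla^k\varphi\|_\Gamma\le C_k\Lambda^k\|\varphi\|$.
\end{lemma}

\begin{proof}
The first bound for $k=1$ is \eqref{H1}. Elliptic regularity for the Neumann problem \eqref{eig} gives
\[
\|\varphi\|_{H^{k+1}}\lesssim\|H\varphi\|_{H^{k-1}}+\|A\varphi\|_{H^k}+\Lambda\|\varphi\|_{H^k}.
\]
Since $H\varphi$ and $A\varphi$ belong to $E_\Lambda$, we conclude by induction. For $k=1$ we use $\|H\varphi\|_\Omega\le\eps^{1/2}\|H\varphi\|\lesssim\Lambda^{3/2}\|\varphi\|$. The second bound follows from $\|f\|_\Gamma^2\lesssim\|f\|_\Omega\|f\|_{H^1(\Omega)}$.
\end{proof}

\section{A spectral inequality on wrinkled domains}

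For an integer $\ell\ge1$ we put
\[
\Lambda=2^\ell,\qquad\theta=\ell^{-2}+(\eps\Lambda)^{-1/4},\qquad\tau=\theta\Lambda .
\]

\begin{theorem}\label{spec}
Almost surely the following holds, for all $a,\beta,\cO$ and in both regimes. There are $C_0,R_0>0$ such that, whenever $\eps\Lambda\ge R_0$,
\[
\|\varphi\|\le e^{C_0\tau}\|e^{-tA}\varphi\|_{(0,\theta)\times\cO}\qquad\text{for all }\varphi\in E_\Lambda .
\]
\end{theorem}

What matters is that $\theta$ is summable in $\ell$. A cost $e^{C\Lambda}$ would not be enough.

We argue by contradiction. Along a sequence of pairs $(\eps,\ell)$ with $\eps\Lambda\to\infty$, call a quantity \emph{negligible} if it is $O(e^{-B\tau})$ for every $B$. If the inequality fails on a given domain, there is an \emph{invisible sequence}: such a sequence of pairs, together with $\varphi^0\in E_\Lambda$ such that $\|\varphi^0\|=1$ and $\|e^{-tA}\varphi^0\|_{(0,\theta)\times\cO}$ is negligible. All statements about it are understood far enough along the sequence. Note that
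\begin{equation}\label{small}
\ell\to\infty,\qquad\Lambda\ell^{-2}\le\tau\le\Lambda,\qquad\sqrt{\Lambda/\eps}=o(\tau).
\end{equation}

The proof has four steps, and only the last one uses probability.
\begin{itemize}
\item[-] An invisible sequence yields an approximate eigenfunction confined to a thin layer along $\Gamma$.
\item[-] Its trace is not small, and it almost solves a Helmholtz equation on $\Gamma$.
\item[-] The wrinkles scatter this trace into lower frequencies, which would leave the layer. The scattered amplitudes must therefore almost vanish.
\item[-] There are many more amplitudes than approximate solutions of the Helmholtz equation, and almost surely they determine the trace.
\end{itemize}

\subsection{Carleman inequality and concentration near the boundary}

\begin{proposition}\label{conc}
Given an invisible sequence, there are an eigenvalue $\lambda\le\Lambda$ of $A$ and $\varphi\in E_\Lambda$ such that, with $\varphi_k=(A/\Lambda)^k\varphi$ and some $c,C>0$,
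\begin{equation}\label{quasi}
\|\varphi\|=1,\qquad\|(A-\lambda)\varphi\|\le\Lambda^{2/3},\qquad
\|e^{c\tau\varrho}\varphi_k\|_\Omega\le\Lambda^C\quad(0\le k\le\ell^2+1).
\end{equation}
\end{proposition}

\begin{proof}
$\bullet$ \emph{Functions of $A$.} The function $Y(t)=(e^{-tA}\varphi^0)|_\cO$ is entire with values in $L^2(\cO)$, and $\|Y(t)\|_\cO\lesssim e^{\Lambda|t|}$. On $[0,\theta]$ its derivative is $O(\Lambda)$ and its $L^2$ norm is negligible, so its supremum is negligible. Apply the two-constants theorem to $\log\|Y\|_\cO$ in $\{|t|<2\theta\}\setminus[0,\theta]$. It shows that $\sup_{|t|\le\theta}\|Y\|_\cO$ is negligible. Cauchy's inequality gives
\[
\|(A/\Lambda)^k\varphi^0\|_\cO\le k!\,\tau^{-k}\sup_{|t|\le\theta}\|Y\|_\cO .
\]
For any $B\ge1$, we use this with $k!\tau^{-k}\le B^{B\tau}$ when $k\le B\tau$, and the trivial bound $O(1)$ when $k>B\tau$. Thus $\sup_k2^{-k}\|(A/\Lambda)^k\varphi^0\|_\cO$ is negligible. Expanding in Taylor series, we get for each fixed $C$, uniformly in $f$:
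\begin{equation}\label{negl}
\text{if $f$ is entire and $|f|\le e^{C\tau}$ on $\{|\mu|\le3\Lambda\}$, then $\|f(A)\varphi^0\|_\cO$ is negligible.}
\end{equation}

$\bullet$ \emph{The weight.} If $\cO\subset\Omega$, let $K\subset\cO$ be a closed ball and $\Omega'=\Omega\setminus K$. If $\cO\subset\Gamma$, let $K\subset\cO$ be a closed ball of $\Gamma$ and $\Omega'=\Omega$. There is $\eta\in C^\infty(\overline\Omega)$ such that
\[
\eta\gtrsim\varrho,\qquad\nabla\eta\ne0\text{ on }\overline{\Omega'},\qquad\eta=0\text{ on }\partial\Omega'\setminus K .
\]
This is the construction of \cite[Lemma 1.1]{FI}, applied in the second case to a domain enlarged across $K$. Put
\[
S=(1+\max\eta)^{1/2},\quad\mathcal Q=\Omega'\times(-2S,2S),\quad\Theta(x,s)=e^{\gamma(\eta(x)-s^2)},\quad\Theta_0(s)=e^{-\gamma s^2}.
\]
Since $\eta(x)-s^2$ has no critical point in $\overline{\mathcal Q}$, the classical elliptic Carleman inequality holds, with all its boundary terms (see \cite[Chapter 2]{Ch}). For a fixed large $\gamma$, all large $\tau$ and all smooth $W$ vanishing near $s=\pm2S$, it reads
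\begin{equation}\label{carl}
\int_{\mathcal Q}e^{2\tau\Theta}(\tau^3W^2+\tau|\nabla_{x,s}W|^2)\lesssim
\int_{\mathcal Q}e^{2\tau\Theta}|\Delta_{x,s}W|^2+\int_{\partial\mathcal Q}e^{2\tau\Theta}(\tau^3W^2+\tau|\nabla_{x,s}W|^2).
\end{equation}

$\bullet$ \emph{Choice of $\varphi$.} Let
\[
\mathcal M=\max_{|s|\le2S}e^{\tau\Theta_0(s)}\|\cosh(s\sqrt H)\varphi^0\|\ge e^\tau .
\]
For $|s|\ge S$ we have $\Theta_0\le\Theta\le e^{-\gamma}$, and $\cosh(s\sqrt H)$ has norm at most $e^{o(\tau)}$ on $E_\Lambda$ by \eqref{small}. So the maximum is attained at some $|s_*|<S$. Put $\varphi^1=\cosh(s_*\sqrt H)\varphi^0$. Some spectral interval of length one carries a fraction at least $1/\Lambda$ of $\|\varphi^1\|^2$. Let $\lambda\le\Lambda$ be an eigenvalue in this interval and
\[
\pi_\lambda(\mu)=\big(1-(\mu-\lambda)^2/\Lambda^2\big)^{\lceil\Lambda^{3/4}\rceil}.
\]
On $[0,\Lambda]$ we have $0\le\pi_\lambda\le1$. Moreover $\pi_\lambda\ge1/2$ if $|\mu-\lambda|\le1$, and $\pi_\lambda\le\exp(-\Lambda^{1/12}/4)$ if $|\mu-\lambda|\ge\Lambda^{2/3}/2$. Hence
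\begin{equation}\label{low}
\|\pi_\lambda(A)\varphi^1\|\ge\tfrac12\Lambda^{-1/2}\|\varphi^1\|=\tfrac12\Lambda^{-1/2}\mathcal Me^{-\tau\Theta_0(s_*)},
\end{equation}
and $\varphi=\pi_\lambda(A)\varphi^1/\|\pi_\lambda(A)\varphi^1\|$ has the first two properties in \eqref{quasi}.

$\bullet$ \emph{The weighted bound.} For $k\le\ell^2+1$, the function
\[
U(\cdot,s)=(A/\Lambda)^k\pi_\lambda(A)\cosh(s\sqrt H)\varphi^0
\]
is harmonic in $(x,s)$ by \eqref{eig}. Apply \eqref{carl} to $\zeta(s)U$, where $\zeta$ is a cut-off equal to $1$ on $[-S,S]$. The first term on the right is supported in $|s|\ge S$, so it is at most $\mathcal M^2$.

On $\partial\Omega'\setminus K$ we have $\Theta=\Theta_0$. Also $\|U\|+\Lambda^{-1}\|\partial_sU\|\lesssim1+\|\cosh(s\sqrt H)\varphi^0\|$. By Lemma \ref{reg}, this part of the boundary contributes at most $\Lambda^C\mathcal M^2$.

By \eqref{negl}, $U$, $\partial_sU$ and $AU$ are negligible in $L^2(\cO)$, uniformly in $s$ and $k$. Interpolation with Lemma \ref{reg} shows that the boundary term on $K$ is negligible. When $\cO\subset\Gamma$, the normal derivative is given by \eqref{eig}. When $\cO\subset\Omega$, the weighted norm of $U$ on the ball $K$ is negligible too.

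Taking the trace at $s=s_*$, we obtain $\|e^{\tau\Theta(\cdot,s_*)}U(\cdot,s_*)\|_\Omega\le\Lambda^C\mathcal M$. It remains to divide by \eqref{low} and to note that $\Theta(\cdot,s_*)-\Theta_0(s_*)\gtrsim\varrho$.
\end{proof}

\subsection{The equation satisfied by the trace}

\begin{proposition}\label{trace}
Let $\lambda,\varphi$ be as in Proposition \ref{conc}. Put $\lambda'=\lambda/\eps-b^2$ and $p_\Gamma=\lambda'+(\lambda-q)^2$. Then
\[
\|\varphi\|_\Gamma\gtrsim\ell^{-8},\qquad p_\Gamma\gtrsim\Lambda^2\ell^{-16}\text{ on }\Gamma,\qquad
\|(\Delta_\Gamma+p_\Gamma)\varphi\|_\Gamma\lesssim\Lambda^{11/6}.
\]
\end{proposition}

\begin{proof}
The function $\Psi=(\Delta+\lambda')\varphi=-\eps^{-1}(A-\lambda)\varphi$ belongs to $E_\Lambda$, so
\[
\|\Psi\|_\Omega\le\Lambda^{7/6},\qquad\|\Psi\|_\Gamma\le\Lambda^{5/3},\qquad\|\nabla\Psi\|_\Omega\lesssim\Lambda^{13/6}.
\]
We use twice Rellich's identity. For smooth $f,\zeta$ and $\mathcal Xf=2\nabla\zeta\cdot\nabla f+f\Delta\zeta$, it reads
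\begin{multline}\label{rel}
\int_\Omega(\Delta f+\lambda'f)\mathcal Xf+\int_\Omega\big(2\nabla^2\zeta(\nabla f,\nabla f)+f\,\nabla\Delta\zeta\cdot\nabla f\big)\\
=\int_\Gamma\big(\partial_\nu f\,\mathcal Xf+(\lambda'f^2-|\nabla f|^2)\partial_\nu\zeta\big).
\end{multline}

$\bullet$ Let $\delta=\ell^4/\Lambda$, so that $\tau\delta\ge\ell^2$. By \eqref{quasi} and interpolation with Lemma \ref{reg}, $\varphi$ is $O(\Lambda^{-\infty})$ in $H^1(\{\varrho>\delta\})$. Put $I=\|\nabla\varrho\cdot\nabla\varphi\|_\Omega^2\lesssim\Lambda$. Integration along the normals gives
\[
\|\varphi\|_\Omega^2\lesssim\delta^2I+O(\Lambda^{-\infty}),\qquad\|\varphi\|_\Gamma^2\lesssim\delta I+O(\Lambda^{-\infty}).
\]
Since $\|\varphi\|=1$ and $\eps^{-1}\le\Lambda$, we get $I\gtrsim\Lambda\ell^{-8}$. We also have $\|\varphi\|_\Omega+\|\varrho\nabla\varphi\|_\Omega\lesssim\ell^4\Lambda^{-1/2}$. Now \eqref{rel} with $f=\varphi$ and $\zeta=\varrho^2/2$ gives
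\[
I\lesssim\|\varphi\|_\Gamma\|\partial_\nu\varphi\|_\Gamma+(\|\Psi\|_\Omega+\|\nabla\varphi\|_\Omega)(\|\varphi\|_\Omega+\|\varrho\nabla\varphi\|_\Omega)\lesssim\Lambda\|\varphi\|_\Gamma+\ell^4\Lambda^{2/3}.
\]
This proves the first claim.

$\bullet$ By \eqref{H1}, $I\lesssim\lambda+\Lambda^{2/3}$, so $\lambda\gtrsim\Lambda\ell^{-8}$. It is thus enough to check that $p_\Gamma\gtrsim\lambda^2$. This is clear in regime (I). In regime (II), $s=\eps\lambda\ge1/4$ and $1/3\le\eps q\le C$, so $\eps^2p_\Gamma=s-\frac14+(s-\eps q)^2\gtrsim s^2$.

$\bullet$ Extend $q$ to $\overline\Omega$ with $\|q\|_{C^2}\lesssim\Lambda$, and put $f=-\nabla\varrho\cdot\nabla\varphi-(\lambda-q)\varphi$. On $\Gamma$ we have $f=(A-\lambda)\varphi$. Lemma \ref{reg} and the bounds on $\Psi$ give
\[
\|f\|_\Gamma\le\Lambda^{2/3},\quad\|\nabla_\Gamma f\|_\Gamma\lesssim\Lambda^{5/3},\quad\|f\|_{H^1(\Omega)}\lesssim\Lambda^{3/2},\quad\|(\Delta+\lambda')f\|_\Omega\lesssim\Lambda^{13/6}.
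\]
With $\zeta=-\varrho$, the right-hand side of \eqref{rel} is $\int_\Gamma(|\partial_\nu f|^2-|\nabla_\Gamma f|^2+\lambda'f^2+f\partial_\nu f\,\Delta\zeta)$. Hence $\|\partial_\nu f\|_\Gamma^2\lesssim\Lambda^{11/3}$. Finally, up to terms that are $O(\Lambda^{5/3})$ in $L^2(\Gamma)$,
\[
\partial_\nu f=\partial_\nu^2\varphi-(\lambda-q)\partial_\nu\varphi,\qquad\partial_\nu^2\varphi=-(\Delta_\Gamma+\lambda')\varphi,\qquad\partial_\nu\varphi=(\lambda-q)\varphi .
\]
The third claim follows.
\end{proof}

\subsection{Scattering by the wrinkles}

Put
\[
m_0=\ell-\lceil8\log_2\ell\rceil,\qquad r=2^{-m_0}\sim\ell^8/\Lambda,\qquad\kappa=\kappa_{m_0}.
\]
Write $F+g=G+g^\sharp$, where $g^\sharp$ collects the terms with $m\ge m_0$. Then
\begin{equation}\label{gs}
\|g^\sharp\|_{C^k}\le C_k\kappa r^{-k},\qquad\kappa=O(\Lambda^{-\infty}),\qquad\kappa\ge2^{-\ell^{3/2}}.
\end{equation}
The functions $G$ are bounded in every $C^k$, uniformly in $\ell$ and in the signs. Their zero sets lie in a fixed neighbourhood of $\{F=0\}$ where $F$ is analytic and $|\nabla G|\gtrsim1$. There we set
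\[
\n=\frac{\nabla G}{|\nabla G|},\qquad\nabla^Tf=\nabla f-(\n\cdot\nabla f)\n,\qquad\Delta^Tf=\Delta f-\nabla^2f(\n,\n).
\]
The function $\chi_j=\sum_{|i-j|_\infty\le1}\psi_{m_0,i}$ equals $1$ on $\{|x-rj|_\infty\le r\}$ and is supported in the cube $Q_j=\{|x-rj|_\infty\le2r\}$.

Let $\Sigma$ be a component of $\{G=0\}$. We call $(p_0,p_1,p_2)\in\Z^3$ \emph{admissible} if $|p_0|\le\Lambda^2$, $|p_1|,|p_2|\le\Lambda$ and
\[
p:=p_0+(p_1-p_2\n_n)^2\ge\Lambda^2\ell^{-17}\quad\text{on }\Sigma .
\]
For the $O(r^{-d})$ indices $j$ such that $Q_j$ meets $\Sigma$, we define the \emph{scattered amplitudes} of $f\in L^2(\Sigma)$ by
\[
z_j(f)=\frac1{\kappa\Lambda^2r^{d/2}}\int_\Sigma D_jf,\qquad
D_j=\frac{g^\sharp(p\chi_j+\Delta^T\chi_j)+\nabla^Tg^\sharp\cdot(\nabla\chi_j+p_2\chi_je_n)}{|\nabla G|}.
\]
We put $|z(f)|^2=\sum_jz_j(f)^2$. Since $|D_j|\lesssim\kappa\Lambda^2$ and the cubes have bounded overlap,
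\begin{equation}\label{zup}
|z_j(f)|\lesssim\|f\|_{Q_j\cap\Sigma},\qquad|z(f)|\lesssim\|f\|_\Sigma .
\end{equation}

\begin{proposition}\label{scat}
Given an invisible sequence, there are a component $\Sigma$, an admissible triple and $\phi\in C^\infty(\Sigma)$ such that
\[
\|\phi\|_\Sigma\gtrsim\ell^{-8},\qquad\|(\Delta_\Sigma+p)\phi\|_\Sigma\lesssim\Lambda^{11/6},\qquad|z(\phi)|\lesssim\Lambda^{-1/3}.
\]
\end{proposition}

\begin{proof}
Choose a component $\Gamma'$ of $\Gamma$ with $\|\varphi\|_{\Gamma'}\gtrsim\ell^{-8}$. Below, $\beta$ denotes its value on $\Gamma'$. By \eqref{gs} and the implicit function theorem, there is a diffeomorphism $\iota$ from a component $\Sigma$ onto $\Gamma'$ with $\iota-\mathrm{id}=O(\Lambda^{-\infty})$ in every $C^k$. Let $\phi=\varphi\circ\iota$, and let $p_0,p_1,p_2$ be the integer parts of $\lambda'$, $\lambda-\beta/\eps$ and $b$. Then $p=p_\Gamma\circ\iota+O(\Lambda)$. By Proposition \ref{trace}, the triple is admissible and the first two bounds hold.

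For the third bound, fix $j$ and write $\chi=\chi_j$. We test $\varphi$ against an approximate solution supported in $Q_j$, which satisfies the boundary condition on $\Sigma$ instead of $\Gamma$.

$\bullet$ \emph{Green's formula.} For a polynomial $w=\sum_kf_k(x)(\mu/\Lambda)^k$ in a variable $\mu$, with smooth coefficients, put $w[\varphi]=\sum_kf_k\varphi_k$. Let $P=\Delta+\mu/\eps-b^2$. Green's formula, applied to each eigenfunction in $\varphi$ with $\mu$ equal to its eigenvalue, gives
\begin{equation}\label{green}
\int_\Omega(Pw)[\varphi]=\int_\Gamma\big(\partial_\nu w+(q-\mu)w\big)[\varphi].
\end{equation}

$\bullet$ \emph{The test function.} Put $N=\ell^2$, $q^\flat=\beta/\eps+b\n_n$ and $\mathcal Tf=2\nabla G\cdot\nabla f+f\Delta G$. Define
\[
w_0=\chi,\qquad w_1=\frac{(\mu-q^\flat)\chi-\n\cdot\nabla\chi}{|\nabla G|},\qquad
w_{k+2}=-\frac{\mathcal Tw_{k+1}+Pw_k}{|\nabla G|^2},\qquad w=\sum_{k=0}^N\frac{G^k}{k!}w_k .
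\]
Each $w_k$ is supported in $Q_j$ and has degree at most $k$ in $\mu$. The recursion is chosen so that
\begin{equation}\label{Pw}
Pw=\frac{G^{N-1}}{(N-1)!}(\mathcal Tw_N+Pw_{N-1})+\frac{G^N}{N!}Pw_N .
\end{equation}
To estimate $w_k$, let $h=\ell^5/\Lambda$ and, for $f=\sum_if_i(x)(\mu/\Lambda)^i$, put
\[
|f|_k=\sum_i\sum_{|\alpha|\le k}\frac{h^{|\alpha|}}{\alpha!}\sup_{Q_j}|\partial^\alpha f_i| .
\]
These norms are submultiplicative, and $|\partial_{x_i}f|_{k-1}\le(k/h)|f|_k$.

If $f$ is $\chi$, or a first or second derivative of $G$, then $|\partial^\alpha f|\le C^{1+|\alpha|}(\alpha!)^2r^{-|\alpha|}$ on $Q_j$. Since $Nh/r\le1/\ell$, the terms with $\alpha\ne0$ contribute $O(1/\ell)$ to $|f|_{2N}$. In particular $|\nabla G|^2$ is, for this norm, within $o(1)$ of its value at the centre of $Q_j$. The binomial series shows that $|\nabla G|^{-1}$ has bounded norm as well.

Let $\rho=N/h+\sqrt{\Lambda/\eps}$, which is $o(\tau)$ by \eqref{small}. For $k\le2N$ we have $|\mathcal Tf|_{k-1}\lesssim\rho|f|_k$ and $|Pf|_{k-2}\lesssim\rho^2|f|_k$. By induction,
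\begin{equation}\label{wk}
|w_k|_{2N-k}\le\Lambda(C\rho)^k,\qquad0\le k\le N .
\end{equation}
In $Q_j\cap\Omega$ we have $|G|\lesssim\varrho+\kappa$, so $|G|^k/k!\lesssim(C/\tau)^ke^{c\tau\varrho}$ with $c$ as in \eqref{quasi}. Hence \eqref{quasi}, \eqref{Pw} and \eqref{wk} give
\begin{equation}\label{bulk}
\Big|\int_\Omega(Pw)[\varphi]\Big|\le\Lambda^C(C\rho/\tau)^{N-1}\le2^{-\ell^2}=\kappa\,O(\Lambda^{-\infty}).
\end{equation}

$\bullet$ \emph{The boundary term.} On $\Gamma\cap Q_j$ we have $G=-g^\sharp$ and, up to $O(\kappa^2\Lambda^C)$,
\[
\nu=\n+\frac{\nabla^Tg^\sharp}{|\nabla G|},\qquad q=q^\flat+b\,\frac{e_n\cdot\nabla^Tg^\sharp}{|\nabla G|}.
\]
We expand the boundary operator to first order in $g^\sharp$, using \eqref{wk} for the remainder. For polynomials in $\mu/\Lambda$, the symbol $O(\cdot)$ bounds the coefficients. The term of order zero vanishes by the choice of $w_1$, so
\[
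\partial_\nu w+(q-\mu)w=\frac{\nabla^Tg^\sharp\cdot(\nabla\chi+b\chi e_n)}{|\nabla G|}
-g^\sharp\big(\n\cdot\nabla w_1+|\nabla G|w_2-(\mu-q^\flat)w_1\big)+O(\kappa^2\Lambda^C).
\]
Up to $O(\Lambda)$, we have
\[
|\nabla G|w_2=-2\n\cdot\nabla w_1-\frac{P\chi}{|\nabla G|},\qquad
|\nabla G|\,\n\cdot\nabla w_1=(\mu-q^\flat)\,\n\cdot\nabla\chi-\nabla^2\chi(\n,\n).
\]
Therefore the factor of $-g^\sharp$ is
\[
-\frac{\big((\mu-q^\flat)^2+\mu/\eps-b^2\big)\chi+\Delta^T\chi}{|\nabla G|}+O(\Lambda).
\]
Comparing with the definition of $D_j$, we obtain
\[
\partial_\nu w+(q-\mu)w=D_j+\frac{g^\sharp\chi}{|\nabla G|}(\mu-\lambda)(\mu+\lambda-2q^\flat+\eps^{-1})+O(\kappa\Lambda).
\]

$\bullet$ \emph{Conclusion.} The function $\Xi=\big((\mu-\lambda)(\mu+\lambda-2q^\flat+\eps^{-1})\big)[\varphi]$ does not depend on $j$, and $\|\Xi\|_{\Gamma'}\lesssim\Lambda^{5/3}$ by \eqref{quasi}. By \eqref{green} and \eqref{bulk},
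\[
\Big|\int_\Gamma D_j\varphi\Big|\lesssim\kappa r^{d/2}\Big(\|\Xi\|_{Q_j\cap\Gamma}+\Lambda\sum_{k\le N+1}\|\varphi_k\|_{Q_j\cap\Gamma}\Big)+\kappa\,O(\Lambda^{-\infty}).
\]
Since $\|D_j\|_{C^1}\lesssim\kappa\Lambda^3$, the integral on the left differs from $\int_\Sigma D_j\phi$ by $\kappa\,O(\Lambda^{-\infty})$. Summing the squares over $j$ gives $|z(\phi)|\lesssim\Lambda^{-1/3}+\ell^2\Lambda^{-1}$.
\end{proof}

\subsection{The scattered amplitudes determine the trace}

The next statement does not involve $\eps$, $a$, $\beta$ or $\cO$. This is why one domain serves for all of them.

\begin{proposition}\label{rand}
Almost surely, for all large $\ell$, every component $\Sigma$, every admissible triple and every $f\in H^2(\Sigma)$,
\[
\|f\|_\Sigma\lesssim\Lambda^{1/100}\big(|z(f)|+\Lambda^{-15/8}\|(\Delta_\Sigma+p)f\|_\Sigma\big).
\]
\end{proposition}

\begin{proof}
Fix $\ell$ and condition on the signs with $m<m_0$, which determine $G$. Fix $\Sigma$ and the triple. All estimates below are uniform in these data. Let $V$ be the span of the eigenfunctions of $\Delta_\Sigma+p$ with eigenvalue in $[-\Lambda^{15/8},\Lambda^{15/8}]$. For $f\in V$ and $k=1,2$, we have $\|f\|_{H^k(\Sigma)}\lesssim\Lambda^k\|f\|_\Sigma$. In particular $\dim V\lesssim\Lambda^d$. We show that, with high probability,
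\begin{equation}\label{goal}
|z(f)|^2\ge\Lambda^{-1/50}\quad\text{for all }f\in V\text{ with }\|f\|_\Sigma=1 .
\end{equation}

$\bullet$ \emph{Each amplitude is small.} Let $f\in V$ have norm one, and let $x_0\in Q_j\cap\Sigma$. We use graph coordinates $y\in\R^d$ over the tangent plane at $x_0$. Let $\zeta$ be a cut-off at scale $\Lambda^{-1/2}$, equal to $1$ on $Q_j\cap\Sigma$. Freezing the coefficients and commuting with $\zeta$ produce errors $O(\Lambda^{3/2})$, so
\[
\|(\Delta_y+p(x_0))(\zeta f)\|_{\R^d}\lesssim\Lambda^{15/8}.
\]
The shell $\{\xi:||\xi|^2-p(x_0)|\le\Lambda^{31/16}\}$ has measure at most $\Lambda^{d-1/16+o(1)}$, by admissibility. The part of $\zeta f$ with frequencies outside the shell is $O(\Lambda^{-1/16})$ in $L^2$. The square of the other part is bounded pointwise by a constant times the measure of the shell. Since $r^d=\Lambda^{-d+o(1)}$, \eqref{zup} gives
\begin{equation}\label{R}
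z_j(f)^2\le R,\qquad R=\Lambda^{-1/16+o(1)}.
\end{equation}

$\bullet$ \emph{The mean is not small.} Let $m_1=\ell+\lceil18\log_2\ell\rceil$, and consider the functions $\psi_i=\psi_{m_1,i}$ whose support meets $\Sigma$. For each of them, some $\chi_j$ equals $1$ near the support of $\psi_i$. After an integration by parts on $\Sigma$, the coefficient of $\sigma_{m_1,i}$ in $\int_\Sigma D_jf$ is then $\kappa_{m_1}\int_\Sigma\psi_i\tilde f$, where
\[
\tilde f=\frac{pf}{|\nabla G|}-p_2\operatorname{div}_\Sigma(fY),\qquad Y=\frac{e_n-\n_n\n}{|\nabla G|}.
\]
The signs are orthonormal, so
\[
\E|z(f)|^2\ge\frac{\kappa_{m_1}^2}{\kappa^2\Lambda^4r^d}\,J,\qquad J=\sum_i\Big(\int_\Sigma\psi_i\tilde f\Big)^2 .
\]
We have $\|\tilde f\|_\Sigma\lesssim\Lambda^2$. Since $\int_\Sigma f\operatorname{div}_\Sigma(fY)=\frac12\int_\Sigma f^2\operatorname{div}_\Sigma Y=O(1)$, we also have $\int_\Sigma\tilde ff\gtrsim\Lambda^2\ell^{-17}$.

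Let $\bar f_i$ be the mean of $f$ on a ball of $\Sigma$ of radius $C2^{-m_1}$ containing $\Sigma\cap\operatorname{supp}\psi_i$. These balls have bounded overlap, so $\sum_i\bar f_i^2\lesssim2^{m_1d}$. By the Cauchy--Schwarz and Poincar\'e inequalities,
\[
\int_\Sigma\tilde ff=\sum_i\bar f_i\int_\Sigma\psi_i\tilde f+\sum_i\int_\Sigma\psi_i\tilde f(f-\bar f_i)\lesssim2^{m_1d/2}J^{1/2}+2^{-m_1}\Lambda^3 .
\]
The last term is at most $\Lambda^2\ell^{-18}$, hence $J\ge\Lambda^{4-d-o(1)}$. Finally $m_1-m_0=O(\log\ell)$, so $\kappa_{m_1}/\kappa=2^{-O(\sqrt\ell\log\ell)}=\Lambda^{-o(1)}$. We have proved that
\begin{equation}\label{mean}
\E|z(f)|^2\ge\Lambda^{-o(1)}.
\end{equation}

$\bullet$ \emph{Concentration.} We use the matrix Bernstein inequality \cite[Theorem 1.4]{Tr}. If $X_j$ are independent centred symmetric matrices of size $D$ with $X_j\le R$, then
\[
\mathbb P\Big(\lambda_{\max}\Big(\sum_jX_j\Big)\ge t\Big)\le D\exp\Big(-\frac{t^2/2}{\|\sum_j\E X_j^2\|+Rt/3}\Big).
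\]
Let $Z_j$ be the symmetric operator on $V$ associated with the quadratic form $z_j(f)^2$, and let $X_j=\E Z_j-Z_j$. By \eqref{R} and \eqref{zup}, we have $0\le Z_j\le R$ and $\sum_jZ_j\le C$. Thus $X_j\le R$ and $\sum_j\E X_j^2\le CR$.

The operator $Z_j$ depends only on the signs of the bumps with $m\ge m_0$ that meet $Q_j$. These bumps have side at most $2r$. So the $Z_j$ are independent within each of the $8^n$ classes of $j$ modulo $8$. We apply the inequality to each class with $t=\Lambda^{-1/50}$, for which $t^2/R=\Lambda^{9/400-o(1)}$. Outside an event of probability at most $C\Lambda^d\exp(-\Lambda^{1/50})$, \eqref{mean} gives $\sum_jZ_j\ge\Lambda^{-o(1)}-8^nt$. This implies \eqref{goal}.

For each $\ell$ there are $O(\Lambda^4)$ choices of $\Sigma$ and of the triple. By the Borel--Cantelli lemma, almost surely \eqref{goal} holds for all of them when $\ell$ is large. Any $f\in H^2(\Sigma)$ is at distance at most $\Lambda^{-15/8}\|(\Delta_\Sigma+p)f\|_\Sigma$ from $V$, so the result follows from \eqref{goal} and \eqref{zup}.
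\end{proof}

\begin{proof}[Proof of Theorem \ref{spec}]
Take a domain for which Proposition \ref{rand} holds. If there were an invisible sequence, the function $\phi$ of Proposition \ref{scat} would give
\[
\ell^{-8}\lesssim\Lambda^{1/100}(\Lambda^{-1/3}+\Lambda^{-1/24}),
\]
which is false for large $\ell$.
\end{proof}

\section{Observability and control}

\subsection{Proof of Theorem \ref{main}}

We use the iteration of Lebeau and Robbiano \cite{LR}. That a logarithmic gain is enough for it to converge is known, see \cite{DM}. We give the details in order to follow $\eps$, and we write $\theta_\ell,\tau_\ell$ for $\theta,\tau$. For $\ell\ge7$ we have $\frac32\tau_\ell\le\tau_{\ell+1}\le2\tau_\ell$.

Let $R_1\ge R_0$ be large, and define $\ell_1$ by $R_1\le\eps2^{\ell_1}<2R_1$. For $\ell=\ell_1,\ell_1+1,\dots$ we act on \eqref{abs} as follows, starting from a state of norm $N_\ell$.

By Theorem \ref{spec} and duality, after increasing $C_0$, a control of norm at most $e^{C_0\tau_\ell}N_\ell$ in $L^2(0,\theta_\ell;X)$ makes the state orthogonal to $E_{2^\ell}$. The new state has norm at most $2e^{C_0\tau_\ell}N_\ell$. We then switch off the control during the time $(3C_0+2)\theta_\ell$. This gives
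\[
N_{\ell+1}\le e^{-(2C_0+1)\tau_\ell}N_\ell,\qquad e^{C_0\tau_{\ell+1}}N_{\ell+1}\le e^{-\tau_\ell}N_{\ell_1}.
\]
So the state tends to zero, and the whole control has norm $\lesssim e^{2C_0R_1/\eps}N_{\ell_1}$. The total duration is
\[
(3C_0+3)\sum_{\ell\ge\ell_1}\theta_\ell\lesssim\frac1{\log R_1}+R_1^{-1/4}.
\]
It is less than $T$ if $R_1$ is large, and in regime (II) the choice of $R_1$ does not depend on $\eps$. Regime (I) gives the first point.

In regime (II), we let the solution evolve freely until time $T-1$. Since $A\ge1/(4\eps)$, its norm is multiplied by at most $e^{-(T-1)/(4\eps)}$. We then drive it to zero in time $1$, at a cost $e^{C/\eps}$. Going back from $(\tilde u,\tilde v)$ to $(u,v)$ costs another factor $e^{C/\eps}$. This proves the second point.\qed

\subsection{Proof of Proposition \ref{dtn}}

This is the case $\eps^{-1}=0$ of the same proof. Take $X=L^2(\Gamma)$ and $A=\mathcal N$, and identify functions on $\Gamma$ with their harmonic extensions. Then \eqref{H1} and \eqref{eig} hold with $b=q=0$ and $H=0$, and so does Lemma \ref{reg}.

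In Section 2, take $\theta=\ell^{-2}$ and replace the conditions on $\eps\Lambda$ by the same conditions on $\Lambda$. We then have $\lambda'=0$, $\Psi=0$, $p_\Gamma=\lambda^2$ and $P=\Delta$, and the proofs of Propositions \ref{conc}, \ref{trace} and \ref{scat} apply with these values. Proposition \ref{rand} is unchanged. The iteration above, started at a large $\ell_1$, concludes.\qed

\subsection{Proof of Theorem \ref{flat}}

Here $\eps$ is fixed, functions are complex valued, $x=(x',x_n)$ and $\xi\in(2\pi\Z)^d$. Let $y_j$ be the distance $-x_n$ to $\Gamma_0$ if $j$ is even, and the distance $x_n+L$ to $\Gamma_1$ if $j$ is odd. The following lemma is proved in the appendix.

\begin{lemma}\label{modes}
For some $\xi_0\ge2b$, $X$ is the orthogonal sum of a finite-dimensional space, of a space $X_o$, and of planes $X_\xi$, $|\xi|\ge\xi_0$. All are spanned by eigenfunctions of $A$, and the following holds.
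\begin{itemize}
\item $X_o$ has an orthogonal basis of eigenfunctions $e^{i\xi\cdot x'}f(x_n)$ whose eigenvalues satisfy $\mu^2-|\xi|^2\ge1$. Inequality \eqref{obs} holds on $X_o$ for every $T>0$ and every control region $\cO\subset\Omega$.
\item The free solutions with values in $X_\xi$ have a basis $\Phi^0_\xi,\Phi^1_\xi$, exchanged by the symmetry of the strip. For bounded $t\ge0$, we have $\|c^0\Phi_\xi^0(t)+c^1\Phi_\xi^1(t)\|\sim(|c^0|+|c^1|)e^{-t|\xi|}$ and, for every $J\ge0$,
\begin{equation}\label{exp}
\Phi_\xi^0=e^{i\xi\cdot x'}\sum_{j=0}^JP_j(t,y_j,|\xi|)\,e^{by_j-|\xi|(t+y_j+jL)}+O\big(|\xi|^{C_J}e^{-(J+1)L|\xi|}\big)
\end{equation}
in the $C^2$ norm. Here $P_0=1$, and $P_j(t,y,s)$ is a polynomial in $t,y,s,1/s$.
\end{itemize}
\end{lemma}

\paragraph{Controllability for $T>T_*(\cO)$}

Write $T_*=T_*(\cO)$, which is finite. The infimum in its definition is less than $L$ and upper semicontinuous in $x$, so $T_*<L$. We may thus assume that $T_1:=T_*+4\delta<T<L'<L$ for some $\delta>0$ and $L'$. For a free solution $\varphi$, put
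\[
\mathcal E=\|\varphi\|_{(0,T)\times\cO}+\|\varphi(L')\|.
\]
Let $\varphi^o$ be its component in $X_o$, and let $c^0_\xi,c^1_\xi$ be its coefficients in $X_\xi$. They are $O(\mathcal Ee^{L'|\xi|})$. For $k=0,1$, the function $h^k=\sum_\xi c^k_\xi e^{i\xi\cdot x'+|\xi|x_n}$ is harmonic in $\{x_n<0\}$. By \eqref{exp} with $J=0$,
\[
\varphi=\varphi^o+e^{by_0}h^0(x',-t-y_0)+e^{by_1}h^1(x',-t-y_1)+O(\mathcal E),
\]
where the remainder is measured in $C^2([0,T]\times\overline\Omega)$. By interior regularity, the derivatives of $\varphi$ are $O(\mathcal E)$ on compact subsets of $(0,T)\times\cO$.

The operator $\partial_t^2+\Delta_{x'}$ kills the two harmonic terms, and it multiplies each mode of $\varphi^o$ by $\mu^2-|\xi|^2\ge1$. We apply \eqref{obs} to $(\partial_t^2+\Delta_{x'})\varphi^o$, on $(\delta,2\delta)$ and on a small ball of $\cO$. This gives $\|\varphi^o(2\delta)\|\lesssim\mathcal E$.

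Next, $\partial_t-\partial_{x_n}+b$ kills the term containing $h^1$, and it sends the term containing $h^0$ to $-2e^{by_0}(\partial_{x_n}h^0-bh^0)(x',-t-y_0)$. The latter is thus $O(\mathcal E)$ on compact subsets of $(2\delta,T)\times\cO$. For every $x'$ there is $y_0<T_*+\delta$ with $(x',-y_0)\in\cO$, and we may take $t=T_1-y_0$. By compactness of $\T^d$, $\partial_{x_n}h^0-bh^0=O(\mathcal E)$ on $\{x_n=-T_1\}$. Parseval's identity gives $\sum|c_\xi^0|^2e^{-2T_1|\xi|}\lesssim\mathcal E^2$. The same holds for $h^1$, so
\[
\|\varphi(T_1)\|\lesssim\|\varphi\|_{(0,T)\times\cO}+\|\varphi(L')\| .
\]

The last term is removed by the usual compactness-uniqueness argument. If it could not be, there would be solutions with $\|\varphi(T_1)\|=1$ whose observation tends to zero. Since $e^{-(L'-T_1)A}$ is compact, $\varphi(T_1)$ would have a weak limit point $f\ne0$, with $e^{-tA}f=0$ on $(0,T-T_1)\times\cO$. By analyticity in $x$, $e^{-tA}f=0$ for these $t$. Letting $t\to0$ gives $f=0$, a contradiction. This proves \eqref{obs}.

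\paragraph{Lack of controllability for $T<T_*(\overline\cO)$}

We adapt to harmonic functions the Runge argument of Koenig \cite{K}. Take $T<T_1<T_2<T_*(\overline\cO)$. After a translation and possibly a symmetry, $\{0\}\times[-T_2,0]$ does not meet $\overline\cO$. So there is a small $\delta>0$ such that each $x\in\cO$ satisfies $|x'|\ge2\delta$ or $T_2\le y_0\le L$. Put
\[
K=\{x_n\le-T_1\}\cup\{|x'|\ge\delta,\ x_n\le1\}\subset\T^d\times\R .
\]
For $x\in\cO$, $t\ge0$ and $j\ge0$, the points $(x',-t-y_j-jL)$ stay at a positive distance from the complement of $K$.

Let $h=\sum_{\xi\ne0}c_\xi e^{i\xi\cdot x'+|\xi|x_n}$ be a finite sum with $|h|\le1$ on $K$. Then $|c_\xi|\le e^{T_1|\xi|}$. Fix $J$ with $(J+1)L>T_1$, and $m\ge0$ such that $s^mP_j$ is a polynomial in $s$ for $j\le J$. Consider the solution
\[
\varphi=\sum_{|\xi|\ge\xi_0}|\xi|^mc_\xi\Phi_\xi^0 .
\]
By \eqref{exp}, up to a bounded error, it is a finite combination with bounded coefficients of $x_n$-derivatives of $h$ at the points above. Hence $|\varphi|\le C$ on $(0,T)\times\cO$, with $C$ independent of $h$.

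Suppose that \eqref{obs} holds. Then $|c_\xi|\lesssim e^{T|\xi|}$, so $|h(x_*)|\le C$ at $x_*=(0,-\frac{T+T_1}2)$. By homogeneity and the maximum principle, $|h(x_*)|\le C\sup_{K_0}|h|$ for all finite sums $h$, where $K_0=K\cap\{x_n\ge-T_1\}$ is compact. The Hahn--Banach theorem gives a measure $\mathfrak m$ on $K_0$ such that $h(x_*)=\int h\,d\mathfrak m$. Now
\[
\mathcal G(x)=\min(x_n,0)+\sum_{\xi\ne0}\frac{e^{i\xi\cdot x'-|\xi||x_n|}}{2|\xi|}
\]
is a fundamental solution of $-\Delta$ on $\T^d\times\R$, and we get $\mathcal G(x-x_*)=\int\mathcal G(x-y)\,d\mathfrak m(y)$ for $x_n>1$. By analyticity this holds on the complement of $K\cup\{x_*\}$, which is connected. Near $x_*$ the right-hand side is bounded and the left-hand side is not, since $n\ge2$. This is a contradiction.\qed

\section*{Conclusion and open problems}

In dimension $n\ge2$, an arbitrarily small smooth change of the artificial boundary can turn a system that is never null controllable into one that is null controllable in any time. We have not characterized the boundaries for which this happens. Our proof needs wrinkles at all small scales and on the whole of $\Gamma$.

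The time $T_0$ of Theorem \ref{main} comes from a contradiction argument, and its best value is unknown. Theorem \ref{flat} does not cover the times between $T_*(\overline\cO)$ and $T_*(\cO)$, in particular the critical one. Finally, we have used that the system can be made self-adjoint. General velocity fields and the Oseen system with artificial boundary conditions are not covered.

\appendix
\section{On the modes of the flat strip}

We prove Lemma \ref{modes}. Here $q=b=1/(2\eps)$ on both sides, so $A$ commutes with the symmetry of the strip. Put $s=|\xi|$. There is an orthogonal basis of eigenfunctions
\[
e^{i\xi\cdot x'}(e^{-ky_0}+\sigma e^{-ky_1}),\qquad\sigma=\pm1,\qquad\mu=\eps(s^2-k^2+b^2),
\]
where $k^2$ is real and the profile is understood to be affine if $k=0$. The boundary condition reads
\begin{equation}\label{disp}
k^2+2bk\,\frac{1-\sigma e^{-kL}}{1+\sigma e^{-kL}}+b^2=s^2 .
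\end{equation}

$\bullet$ If $k$ is imaginary and nonzero, then $\mu\ge\eps(s^2+|k|^2)$. So all but finitely many of these modes satisfy $\mu^2-s^2\ge1$, and we let $X_o$ be the closed span of those which do. On a fixed complex neighbourhood of $\overline\Omega$, each normalized mode is bounded by $Ce^{C\sqrt\mu}$. The dimension of $E_\Lambda$ grows polynomially, by Lemma \ref{reg} and Sobolev's embedding. Hence $\varphi\in X_o\cap E_\Lambda$ is bounded there by $Ce^{C\sqrt\Lambda}\|\varphi\|$. Propagation of smallness for holomorphic functions gives $\|\varphi\|\le Ce^{C\sqrt\Lambda}\|\varphi\|_\cO$. Such a spectral inequality implies \eqref{obs} on $X_o$ in any time \cite{LR,Mi}.

$\bullet$ The left-hand side of \eqref{disp} is increasing in $k\ge0$, so there is at most one such root for each $\sigma$. Put $k=s-b+\delta$ and $z=\sigma e^{-sL}$. Then \eqref{disp} becomes
\[
\delta+\frac{\delta^2}{2s}=2b\Big(1+\frac{\delta-b}s\Big)\frac{ze^{(b-\delta)L}}{1+ze^{(b-\delta)L}} .
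\]
Regard $1/s$ and $z$ as independent variables. Near $(0,0)$, the implicit function theorem gives a holomorphic solution $\delta$ that vanishes for $z=0$. By induction, its Taylor coefficients in $z$ are polynomials in $1/s$. For large $s$ we obtain two modes, with norms $\sim1$, and they span $X_\xi$. Only finitely many modes lie neither in $X_o$ nor in these planes.

We have $\mu=s+\delta(1-2\eps s-\eps\delta)$. So $e^{-t(\mu-s)-\delta y}$ is bounded for $|z|\le1/s$ and bounded complex $t,y$. Expanding it in $z$, we get
\[
e^{-\mu t-ky}=e^{by-s(t+y)}\Big(\sum_{j=0}^JP_j(t,y,s)z^j+O\big(|sz|^{J+1}\big)\Big),
\]
with $P_j$ as in the lemma. Denoting by $k_\sigma,\mu_\sigma$ the values for the two modes, we put
\[
\Phi_\xi^0=\frac12e^{i\xi\cdot x'}\sum_{\sigma=\pm1}e^{-\mu_\sigma t}(e^{-k_\sigma y_0}+\sigma e^{-k_\sigma y_1}),
\]
and we define $\Phi^1_\xi$ by exchanging $y_0$ and $y_1$. The sum over $\sigma$ keeps the even powers of $z$ in the first term and the odd powers in the second, which gives \eqref{exp}. The equivalence of norms follows from the orthogonality of the two modes and from $\mu_\sigma=s+o(1)$.\qed

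\end{document}
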